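\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Statistical Query Lower Bounds for Learning\\ One-Layer Neural Networks without Noise or Biases}
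\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the statistical query (SQ) complexity of learning bias-free one-layer ReLU or sigmoid networks from exact labels. For networks of size $m\ge n^{C}$ in $n$ dimensions it is $m^{\Theta(n)}$, under the Gaussian and under every other isotropic log-concave distribution. Goel, Gollakota, Jin, Karmalkar and Klivans proved a lower bound of $m^{\Omega(\log n)}$ for inner-product queries and Gaussian inputs. Our bound allows arbitrary queries and holds at constant error. We also obtain a lower bound for every distribution, discrete or continuous, whose samples are rarely very long or nearly collinear. The proof constructs random bias-free networks whose exact values at two inputs are almost independent.
\end{abstract}

\section{Introduction}

A basic test case for the theory of neural network training is the one-layer network
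\[
f(x)=\sum_{i=1}^m a_i\,\phi(w_i\cdot x),\qquad x\in\R^n,
\]
where $\phi$ is the ReLU or the sigmoid. Goel et al.~\cite{GGJKK} showed that learning such networks under the Gaussian takes $n^{\Omega(\log m)}=m^{\Omega(\log n)}$ inner-product queries. This leaves three questions. What is the right exponent? Does the hardness survive when the learner may process the labels nonlinearly? Does it depend on the symmetry of the input distribution?

\paragraph{Our Results.} We answer all three for networks of polynomial size. The exponent is $\Theta(n)$, nonlinear queries do not help, and no symmetry is needed. As in \cite{GGJKK}, the targets have no bias terms and the labels have no noise.

\paragraph{Statistical Queries.} An SQ learner \cite{Kearns} chooses functions $h(x,y)$ and is told $\Ex[h(x,f(x))]$ up to a tolerance $\tau$. Inner-product queries, $h(x,y)=g(x)y$, suffice for approximate gradient descent on the squared loss. General queries also capture other losses and algorithms that filter examples by their labels. We say that a network has \emph{size} $m$ if it has at most $m$ units and all $|a_i|,\|w_i\|\le m$.

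\begin{theorem}[informal; see Theorems~\ref{thm:main} and~\ref{thm:upper}]
Let $D$ be any isotropic log-concave distribution on $\R^n$, and let $m\ge n^C$ for a large constant $C$. Any SQ algorithm that learns ReLU or sigmoid networks of size $m$ under $D$ to a small constant squared loss needs $m^{\Omega(n)}$ queries or tolerance $m^{-\Omega(n)}$, even for targets of constant $L_2$ norm. Conversely, $m^{O(n)}$ queries of tolerance $m^{-O(1)}$ suffice.
\end{theorem}

For smaller $m$ the lower bound is $m^{m^{\Omega(1)}}$. This exceeds the bound of \cite{GGJKK} once $m$ is a large enough power of $\log n$. Both bounds are cases of a result that does not require $D$ to have a density.

\begin{theorem}[informal; see Theorem~\ref{thm:main} and Corollary~\ref{cor:class}]
Suppose that, except with probability $2^{-t}$, a sample from $D$ has norm at most $R$ and lies at distance at least $r$ from the line spanned by a second sample. Then learning networks of size $\mathrm{poly}(n,t,R,1/r)$ under $D$ needs $2^{\Omega(t)}$ queries or tolerance $2^{-\Omega(t)}$. If the labels are $\pm1$ and come from a softmax of the network, the same holds for reaching classification error $1/2-2^{-\Omega(t)}$.
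\end{theorem}

\paragraph{Our techniques.} In place of an orthogonal family we use a random network for which $f(x)$ and $f(x')$ are nearly independent in total variation. With biases one could take a periodic function of $z=w\cdot x$ for a long Gaussian vector $w$. Without biases, the natural substitute is to let a fixed projection $a=u\cdot x$ act as the bias and build a wave in $z/a$. This fails when $a$ is small. The ratio then leaves the range of the wave unless $z$ is also small, and the label reveals information about $w$. With polynomially many evenly spaced periods this has inverse-polynomial probability, so a polynomial learner can detect it.

We close this leak differently for the two activations. For the ReLU we make the wave periodic in $\log|z/a|$, so that polynomially many units cover an exponential range. Such a wave has infinitely many teeth near $z=0$. We delete them and move $t$ of the other teeth so that $t$ moments are restored exactly. For the sigmoid, the ideal wave is itself exponentially small when $a$ is small, and Euler summation gives a finite network with the same property. Exact labels can expose even an exponentially small error, so we hide the error under further independent waves.

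\paragraph{Scope.} Our inner weights have polynomial norm, whereas those of \cite{GGJKK} are unit vectors. For the ReLU this is a matter of scaling. For the sigmoid it is necessary: its Hermite coefficients decay as $e^{-\Omega(\sqrt i)}$ \cite{GGJKK}, so networks with unit inner weights are learnable under the Gaussian with $n^{O(\log^2 m)}$ queries. Our weights are drawn from a continuous distribution, so the algorithm of Vempala and Wilmes \cite{VW} for finite real-valued families does not apply. We make no claim about algorithms outside the SQ model.

\paragraph{Related Work.} The closest improvement of \cite{GGJKK} is due to Diakonikolas, Kane, Kontonis and Zarifis \cite{DKKZ}. Under the Gaussian, they show that inner-product learners need $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(m)}$. Theirs remains the better bound for inner-product queries against narrow networks. Song, Vempala, Wilmes and Xie \cite{SVWX} use waves built from biased units. They prove a $2^{\Omega(n)}$ bound under log-concave product distributions, for Lipschitz queries of a fixed inverse-polynomial tolerance. Shamir \cite{Shamir} uses periodic targets against gradient methods.

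For general queries and exact labels, Chen, Gollakota, Klivans and Meka \cite{CGKM} prove an $n^{\omega(1)}$ bound for ReLU networks with biases and two hidden layers. Under the Gaussian, Diakonikolas, Kane, Ren and Sun \cite{DKRS} prove a $2^{n^{\Omega(1)}}$ bound for cosine neurons, and \cite{DIKR,DLB} give moment conditions for the hardness of multi-index models. Li, Zadik and Zampetakis \cite{LZZ} prove lattice-based hardness for one-layer ReLU networks with biases and label noise.

Several of our tools are borrowed. That pairwise independence implies SQ hardness is shown for finite label sets in \cite[Appendix C]{CGKM}; see also \cite{KWW,Takhanov}. Section~\ref{sec:sq} adapts that argument. The exponential accuracy of the trapezoidal rule is classical \cite{TW}. Fixed-point arguments for equal-weight quadrature appear in \cite{BV}, and Lemma~\ref{lem:smooth} uses an integration-by-parts device of Nourdin and Poly \cite{NP}. Our contribution is the two bias-free constructions and the bounds they give.

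\paragraph{Positive Results.} Under the Gaussian, bias-free ReLU networks can be learned in time $(nm/\epsilon)^{O(m)}$ \cite{DK}. They can also be learned with general queries in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(m/\epsilon)}$ \cite{CKM}, so a general SQ bound for the ReLU cannot have the form $n^{\Omega(\log m)}$ for all constant $m$. Polynomial time is possible when the output weights are positive \cite{Zheng,DDWZ}, or when all but a constant number are \cite{LY}.

\section{Preliminaries}

Let $\sigma(y)=1/(1+e^{-y})$. For $\phi\in\{\relu,\sigma\}$, let $\cC_\phi(n,m)$ be the class of networks of size $m$ on $\R^n$. All networks in this paper are bias-free. We write $\inn{f,g}_D=\Ex_D[fg]$, and $\|f\|_D$ for the associated norm. Two distributions or random variables are \emph{$\epsilon$-close} if their total variation distance is at most $\epsilon$. Implied constants are absolute. For $t\ge2$ we use the Gaussian tail bounds
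\begin{equation}\label{eq:tails}
\Pr_{g\sim\cN(0,1)}[|g|>t]\le 2^{-t},\qquad \Pr_{g\sim\cN(0,I_n)}[\|g\|>\sqrt n+t]\le 2^{-t}.
\end{equation}

\paragraph{The SQ model} Write $D_f[h]=\Ex_{x\sim D}[h(x,f(x))]$. A \emph{bounded query} is any measurable $h:\R^n\times\R\to[-1,1]$. An \emph{inner-product query} is $h(x,y)=g(x)y$ with $\|g\|_D\le1$. A valid oracle answers within $\tau$ of $D_f[h]$. Learners may be adaptive and randomized, and may output any function.

\begin{definition}[SQ learning]
A learner learns $\cC$ to squared loss $\epsilon$ if, for every $f\in\cC$ and every valid oracle, it outputs $g$ with $\|g-f\|_D^2\le\epsilon$ with probability at least $1/2$. If it makes at most $q\ge1$ queries of tolerance $\tau\le1$, its \emph{cost} is $q/\tau^2$.
\end{definition}

The following notion takes the place of statistical dimension.

\begin{definition}[Pairwise independence]
Let $f:\R^n\to\R$ be a random function. For each $x$ let $\nu_x$ be a distribution on $\R$ that is symmetric about $0$, called the \emph{reference law}. Let $\Delta(x,x')$ be the total variation distance between the law of $(f(x),f(x'))$ and $\nu_x\otimes\nu_{x'}$. We call $f$ \emph{$\gamma$-independent} under $D$ if $\Ex[\Delta(x,x')]\le\gamma$ for independent $x,x'\sim D$.
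\end{definition}

\section{Pairwise Independent Family of Neural Networks}

We need one assumption on the inputs.

\begin{assumption}[Spread]
Let $0<r\le R$ and let $t\ge2$ be an integer. The distribution $D$ is \emph{$(r,R,t)$-spread}, meaning that for independent $x,x'\sim D$,
\[
\Pr\big[\,\|x\|>R\ \text{ or }\ \dist(x,\R x')<r\,\big]\le2^{-t}.
\]
\end{assumption}

For example, the uniform distribution on $\{\pm1\}^n$ is $(1,\sqrt n,n-1)$-spread for $n\ge3$. Call $u\in\R^n$ an \emph{anchor} if
\[
\Pr_D[|u\cdot x|<1]\le 1/2\qquad\text{and}\qquad\Pr_D[|u\cdot x|<2^{-t}]\le2\cdot2^{-t}.
\]
Every anchor has $\|u\|R\ge1$, since some $x$ satisfies both $\|x\|\le R$ and $|u\cdot x|\ge1$.

\begin{lemma}\label{lem:anchor}
Every $(r,R,t)$-spread distribution has an anchor of norm at most $32\sqrt n/r$.
\end{lemma}
\begin{proof}
Draw $u\sim\cN(0,(16/r)^2I_n)$. If $\|x\|\ge r$, then $\Pr_u[|u\cdot x|<b]\le b/16$. By Markov's inequality, for each $b\in\{1,2^{-t}\}$ the bound $\Pr_D[\|x\|\ge r,\ |u\cdot x|<b]\le b/4$ fails with probability at most $1/4$. So does the norm bound. Hence some $u$ satisfies all three. It is an anchor because $\Pr_D[\|x\|<r]\le2^{-t}\le1/4$.
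\end{proof}

Our building blocks are networks in two variables $(a,z)$. When $z$ is a wide Gaussian, their output distribution is almost independent of its mean and variance. The next two lemmas are proved in Appendix~\ref{sec:waves}.

\begin{lemma}[ReLU wave]\label{lem:relu}
Let $t\ge2$ be an integer, $B\ge t$ and $S\ge8$. There are a ReLU network $F(a,z)$, with $O(tB\log(BS))$ units and weights $O(B^6)$, and a symmetric law $\nu$ on $[-1,1]$ such that:

(a) $|F(a,z)|\le|a|$ everywhere, and $\nu(|y|\ge1/2)\ge1/5$.

(b) If $a\ne0$ and $z\sim\cN(\mu,s^2)$, with $8\le s/|a|\le S$ and $|\mu|\le Bs$, then $F(a,z)/|a|$ is $O(2^{-t})$-close to $\nu$.
\end{lemma}

\begin{lemma}[Sigmoid wave]\label{lem:sigmoid}
Let $t\ge2$, $A\ge4$ and $Z\ge1$. Put $c_0=1/2$ and $c_1=\dots=c_n=1/(2n)$. There are a sigmoid network $G(a,z)$ of size $\mathrm{poly}(n,t,A,Z)$, and symmetric laws $\nu_{\mathbf a}$ on $[-1,1]$ indexed by $\mathbf a=(a_0,\dots,a_n)\in\R^{n+1}$, such that:

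(a) $|G|\le1$ everywhere, and $\nu_{\mathbf a}(|y|\ge1/4)\ge1/4$ whenever $|a_0|\ge8$.

(b) Suppose $4\le\max_i|a_i|\le A$. Let $z_i\sim\cN(\mu_i,s^2)$ be independent, with $s\ge tA$ and $|\mu_i|+ts\le Z$. Then $\sum_{i=0}^nc_iG(a_i,z_i)$ is $O(n2^{-t})$-close to $\nu_{\mathbf a}$.
\end{lemma}

\begin{definition}[Family of random networks]\label{def:family}
Let $D$ be $(r,R,t)$-spread with anchor $u$, and put $t'=t+n$.

For the ReLU, let $\xi=8\|u\|R/r$, and apply Lemma~\ref{lem:relu} with $B=tR/r$ and $S=2^t\xi R$. Draw $w\sim\cN(0,\xi^2I_n)$ and set
\[
f(x)=F(u\cdot x,\ w\cdot x).
\]
The reference law $\nu_x$ is $\nu$ scaled by $|u\cdot x|$.

For the sigmoid, let $A=8\|u\|R+4\sqrt nR/r$, $\xi=t'A/r$ and $Z=2t'\xi R$. Apply Lemma~\ref{lem:sigmoid} with $t'$ in place of $t$. Draw independent $w_0,\dots,w_n\sim\cN(0,\xi^2I_n)$ and set
\[
f(x)=\sum_{i=0}^nc_i\,G(a_i(x),\ w_i\cdot x),\qquad a_0(x)=8u\cdot x,\quad a_i(x)=\frac{4\sqrt n}{r}\,x_i\quad(i\ge1).
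\]
The reference law is $\nu_x=\nu_{\mathbf a(x)}$.

In both cases, condition on all the Gaussian vectors having norm at most $\xi(\sqrt n+t')$.
\end{definition}

\begin{theorem}\label{thm:family}
The network $f$ has size $(n+t+R+1/r+\|u\|)^{O(1)}$ and is $O(2^{-t})$-independent under $D$. Its reference laws satisfy
\begin{equation}\label{eq:signal}
\Ex_{x\sim D}\big[\nu_x(|y|\ge1/4)\big]\ge1/10.
\end{equation}
Both $f(x)$ and the support of $\nu_x$ lie in $[-M(x),M(x)]$, where $M(x)=|u\cdot x|$ for the ReLU and $M(x)=1$ for the sigmoid.
\end{theorem}
\begin{proof}
Substituting linear forms into a bias-free network gives a bias-free network, and the conditioning bounds its weights. This gives the size. Part (a) of the two lemmas gives the bound $M$, and it gives \eqref{eq:signal} because $|u\cdot x|\ge1$ with probability at least $1/2$.

By \eqref{eq:tails}, the conditioning changes each $\Delta(x,x')$ by at most $(n+1)2^{-t'}\le2^{-t}$, so we now ignore it. Call a pair $(x,x')$ \emph{good} if each of the two points has norm at most $R$, lies at distance at least $r$ from the span of the other, and has inner product with $u$ of magnitude at least $2^{-t}$. A random pair is good except with probability $6\cdot2^{-t}$.

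Fix a good pair and write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the projection onto $\R x'$. Let $w\sim\cN(0,\xi^2I_n)$. Given $w\cdot x'$, the variable $w\cdot x$ has law $\cN(\mu,s^2)$, where
\[
\mu=w\cdot x^\parallel,\qquad s=\xi\|x^\perp\|\in[\xi r,\xi R].
\]
The mean $\mu$ is itself a centered Gaussian with standard deviation at most $\xi R$.

For the ReLU, $a=u\cdot x$ satisfies $2^{-t}\le|a|\le\|u\|R$, so $8\le s/|a|\le S$. Except with probability $2^{-t}$ we have $|\mu|\le t\xi R\le Bs$. Then Lemma~\ref{lem:relu}(b) applies.

For the sigmoid, $r\le\|x\|\le R$ gives $4\le\max_i|a_i(x)|\le A$. Given all the $w_i\cdot x'$, the $w_i\cdot x$ are independent Gaussians with $s\ge t'A$. Except with probability $(n+1)2^{-t'}\le2^{-t}$, all their means are at most $t'\xi R$ in magnitude. Then Lemma~\ref{lem:sigmoid}(b) applies, with error $O(n2^{-t'})=O(2^{-t})$.

In both cases the variables we conditioned on determine $f(x')$. Hence $(f(x),f(x'))$ is $O(2^{-t})$-close to the product of $\nu_x$ and the law of $f(x')$. Exchanging $x$ and $x'$ shows that $f(x')$ is $O(2^{-t})$-close to $\nu_{x'}$. So $\Delta(x,x')=O(2^{-t})$ for every good pair.
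\end{proof}

We can now state the main lower bound. Its proof uses Corollary~\ref{cor:regression} from the next section.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for $\phi\in\{\relu,\sigma\}$.

(a) Let $D$ be $(r,R,t)$-spread and $m\ge(n+t+R+1/r)^C$. Learning $\cC_\phi(n,m)$ under $D$ to squared loss $1/400$ with bounded queries has cost $\Omega(2^t)$.

(b) Let $D$ be isotropic and log-concave, $n\ge3$ and $m\ge C$. Learning $\cC_\phi(n,m)$ under $D$ to squared loss $1/400$, with both bounded and inner-product queries allowed, has cost
\[
q/\tau^2\ \ge\ m^{\,c\min(n,\,m^c)}.
\]
This holds even if the target is promised to satisfy $\|f\|_D\le4$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:anchor}, Theorem~\ref{thm:family} and Corollary~\ref{cor:regression}.

For (b) we use three facts about an isotropic log-concave distribution on $\R^k$ \cite[Lemma 5.5, Theorem 5.14, Lemma 5.17]{LV}. Its one-dimensional marginals have density at most $1$. Its density is at most $(2^8\sqrt k)^k$. Finally, $\Pr[\|x\|>R]\le e^{1-R/\sqrt k}$.

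Let $3\le k\le n$ and $R\ge(2^9k)^{12}$. The marginal of $D$ on the first $k$ coordinates is isotropic and log-concave. The points of $\R^k$ of norm at most $R$ within distance $1/R$ of a given line through $0$ fit in a box of volume $2^kR^{2-k}\le2^kR^{-k/3}$. They therefore have probability at most $(2^9\sqrt k)^kR^{-k/3}\le R^{-k/4}$. Also $e^{1-R/\sqrt k}\le R^{-k/4}$. So the marginal is $(1/R,R,t)$-spread with
\[
t=\lfloor (k/4)\log_2R\rfloor-1\le R,
\]
and $u=4e_1$ is an anchor.

Theorem~\ref{thm:family} gives a random network on these coordinates of size at most $R^{C_1}$, for an absolute constant $C_1$. As a function on $\R^n$ it is $O(R^{-k/4})$-independent under $D$. Here $M(x)$ is $4|x_1|$ or $1$, so $\|f\|_D\le4$, and $\Ex_D[M^4]=O(1)$ by the tail bound in dimension one. Corollary~\ref{cor:regression} gives cost $\Omega(R^{k/16})$. Take $R=m^{1/C_1}$ and $k=\min(n,\lfloor2^{-9}R^{1/12}\rfloor)$.
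\end{proof}

Appendix~\ref{sec:upper} gives a learner of cost $m^{O(n)}$. Thus the optimal cost in (b) is $m^{\Theta(n)}$ whenever $m\ge n^{1/c}$.

\begin{remark}[Explicit width]
Let $D=\cN(0,I_n)$ with $n\ge3$, and let $0<\theta\le1/4$. Take $u=4e_1$, $r=\theta\sqrt{(n-1)/e}$ and $R=\sqrt n+\sqrt{2n\ln(1/\theta)}$. By the standard chi-squared tail bounds, the event in the spread assumption has probability at most $2\theta^{n-1}$. Counting units in Lemma~\ref{lem:relu} shows that $O(n^3\theta^{-1}\log^{3.5}(1/\theta))$ ReLUs, with weights $\mathrm{poly}(n/\theta)$, force cost $\Omega(\theta^{-(n-1)})$ for bounded queries. In particular, width $O(n^3)$ gives $2^{\Omega(n)}$ and width $n^{3.01}$ gives $n^{\Omega(n)}$.
\end{remark}

\section{SQ Lower Bounds}\label{sec:sq}

Throughout this section $f$ is $\gamma$-independent under $D$ and satisfies \eqref{eq:signal}, and both $f(x)$ and $\nu_x$ are confined to $[-M(x),M(x)]$. Write $D_0[h]=\Ex_{x\sim D}\Ex_{y\sim\nu_x}[h(x,y)]$. If only bounded queries are allowed, put $V=8\gamma$. If inner-product queries are allowed as well, assume $\Ex_D[M^4]<\infty$ and put
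\[
V=\max\big(8\gamma,\ 2\,\Ex_D[M^4]^{1/2}\gamma^{1/4}\big).
\]

\paragraph{SQ Lower Bounds for Real-valued Functions}

\begin{lemma}\label{lem:variance}
Every fixed allowed query $h$ satisfies $\Ex_f\big[(D_f[h]-D_0[h])^2\big]\le V$.
\end{lemma}
\begin{proof}
Let $\bar h(x,y)=h(x,y)-\Ex_{y'\sim\nu_x}[h(x,y')]$. The left side equals
\[
\Ex_{x,x'}\,\Ex_f\big[\bar h(x,f(x))\,\bar h(x',f(x'))\big].
\]
The product has mean zero under $\nu_x\otimes\nu_{x'}$. For a bounded query it has magnitude at most $4$, so the inner expectation is at most $8\Delta(x,x')$.

For $h=g(x)y$ we have $\bar h=h$, by the symmetry of $\nu_x$. The inner expectation is then at most $2|g(x)g(x')|\,M(x)M(x')\,\Delta(x,x')$. Apply H\"older's inequality with exponents $2,4,4$, and use $\Ex[\Delta^4]\le\gamma$.
\end{proof}

\begin{theorem}\label{thm:correlation}
Let $\psi:\R\to[-1,1]$ be odd. Suppose a learner makes $q$ queries of tolerance $\tau$ and outputs $g:\R^n\to[-1,1]$. There is a valid oracle for which, over $f$ and the learner's coins,
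\[
\Pr\big[\inn{g,\psi\circ f}_D\ge\epsilon\big]\le V\,(q/\tau^2+1/\epsilon^2).
\]
\end{theorem}
\begin{proof}
The oracle answers $D_0[h]$ when that is valid, and $D_f[h]$ otherwise. Fix the learner's coins and consider the run in which every answer is $D_0[h]$. Its queries and its output $g_0$ do not depend on $f$. By Lemma~\ref{lem:variance} and a union bound, the real run differs from this one with probability at most $qV/\tau^2$. The bounded query $h=g_0(x)\psi(y)$ has $D_0[h]=0$ by symmetry. So $\inn{g_0,\psi\circ f}_D\ge\epsilon$ with probability at most $V/\epsilon^2$.
\end{proof}

\begin{corollary}\label{cor:regression}
Learning any class that contains the support of $f$ to squared loss $1/400$ has cost $\Omega(1/V)$.
\end{corollary}
\begin{proof}
Let $\psi$ clip its argument to $[-1,1]$. Since $\psi$ is $1$-Lipschitz, every hypothesis $g$ satisfies
\[
\|g-f\|_D^2\ge\|\psi\circ f\|_D^2-2\inn{\psi\circ g,\psi\circ f}_D.
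\]
By \eqref{eq:signal}, $D_0[\psi(y)^2]\ge1/160$. Apply Lemma~\ref{lem:variance} to $\psi(y)^2$ and Theorem~\ref{thm:correlation} to $\psi\circ g$, each with deviation $10^{-3}$. Except with probability $V(q/\tau^2+2\cdot10^6)$, the loss is at least $1/160-3\cdot10^{-3}>1/400$. A successful learner therefore has $V(q/\tau^2+2\cdot10^6)\ge1/2$. The claim follows since $q/\tau^2\ge1$.
\end{proof}

\paragraph{SQ Lower Bounds for {\em p}-concepts} Now let the label be $y\in\{\pm1\}$ with $\Ex[y\mid x]=\psi(f(x))$, where $\psi:\R\to[-1,1]$ is odd and strictly increasing. The softmax corresponds to $\psi=\tanh$.

\begin{corollary}\label{cor:class}
There is a valid oracle against which a learner with $q$ bounded queries of tolerance $\tau$ reaches classification error at most $1/2-\epsilon$ with probability at most $8\gamma(q/\tau^2+1/\epsilon^2)$. In contrast, except with probability $O(\gamma/\psi(1/4)^2)$, the sign of $f$ has error at most $1/2-\psi(1/4)/40$.
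\end{corollary}
\begin{proof}
A query $h$ on the random label has the same mean as the following bounded query on $v=f(x)$:
\[
(x,v)\mapsto\tfrac{1+\psi(v)}2\,h(x,1)+\tfrac{1-\psi(v)}2\,h(x,-1).
\]
A classifier $g$ has error $\frac12-\frac12\inn{g,\psi\circ f}_D$, so Theorem~\ref{thm:correlation} gives the first claim. For the second, apply Lemma~\ref{lem:variance} to $|\psi(y)|$, whose mean under $D_0$ is at least $\psi(1/4)/10$.
\end{proof}

For the networks of Theorem~\ref{thm:main}, this applies with $\gamma=O(2^{-t})$ in case (a) and $\gamma=m^{-\Omega(\min(n,m^c))}$ in case (b).

\begin{thebibliography}{99}\small
\bibitem{BV} A. Bondarenko and M. Viazovska. Spherical designs via Brouwer fixed point theorem. \emph{SIAM J. Discrete Math.}, 2010.
\bibitem{CGKM} S. Chen, A. Gollakota, A. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.
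\bibitem{CKM} S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
\bibitem{DLB} A. Damian, J. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
\bibitem{DIKR} I. Diakonikolas, G. Iakovidis, D. Kane and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\bibitem{DK} I. Diakonikolas and D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. COLT 2024.
\bibitem{DKKZ} I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT 2020.
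\bibitem{DKRS} I. Diakonikolas, D. Kane, L. Ren and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.
\bibitem{GGJKK} S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML 2020.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{KWW} B. Kiani, J. Wang and M. Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461.
\bibitem{LZZ} S. Li, I. Zadik and M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
\bibitem{LY} Z. Liu and Y. Yan. Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
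\bibitem{NP} I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.}, 2013.
\bibitem{Shamir} O. Shamir. Distribution-specific hardness of learning neural networks. \emph{JMLR}, 2018.
\bibitem{SVWX} L. Song, S. Vempala, J. Wilmes and B. Xie. On the complexity of learning neural networks. NeurIPS 2017.
\bibitem{Takhanov} R. Takhanov. The informativeness of the gradient revisited. arXiv:2505.22158.
\bibitem{TW} L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 2014.
\bibitem{VW} S. Vempala and J. Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. COLT 2019.
\bibitem{Zheng} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
\end{thebibliography}

\appendix

\section{Constructing the waves}\label{sec:waves}

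\subsection{ReLU Activation}

Let $p_{\mu,s}$ be the density of $\cN(\mu,s^2)$. The teeth of the wave will sit at the nodes of the following quadrature rule.

\begin{lemma}\label{lem:quadrature}
Let $t,B,S$ be as in Lemma~\ref{lem:relu}, and let $\delta=1/(8tB)$. There is a set $\cT\subset[\delta^3/64,\infty)$ of $O(tB\log(BS))$ points, whose logarithms are at least $\delta/2$ apart, such that
\[
\Big|\,\delta\sum_{T\in\cT}T\,p_{\mu,s}(T)-\int_0^\infty p_{\mu,s}\,\Big|\le3\cdot2^{-t}
\qquad\text{whenever } 4\le s\le S\text{ and }|\mu|\le Bs.
\]
\end{lemma}
\begin{proof}
Write $p=p_{\mu,s}$. We start from the nodes $e^{\delta j}$, $j\in\Z$, and incur error at most $2^{-t}$ in each of three steps.

\emph{Step 1: the infinite grid.} Let $H(v)=e^vp(e^v)$. For $|\theta|\le1/(2B)$ we have $\cos2\theta\ge1/2$ and
\[
\mathrm{Re}\,(ye^{i\theta}-\mu)^2=\cos2\theta\,\Big(y-\frac{\mu\cos\theta}{\cos2\theta}\Big)^2-\frac{\mu^2\sin^2\theta}{\cos2\theta}.
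\]
Hence $H(v+i\theta)\to0$ uniformly in this strip as $|v|\to\infty$, and
\[
\int_\R|H(v+i\theta)|\,dv=\int_0^\infty|p(ye^{i\theta})|\,dy\le\sqrt2\,e^{1/4}<2.
\]
Shifting the contour gives $|\int H(v)e^{-i\zeta v}dv|\le2e^{-|\zeta|/(2B)}$ for real $\zeta$. Since $H$ is a Schwartz function, Poisson summation yields
\[
\Big|\,\delta\sum_{j\in\Z}H(\delta j)-\int_0^\infty p\,\Big|\le4\sum_{k\ge1}e^{-8\pi kt}\le2^{-t}.
\]

\emph{Step 2: large nodes.} Let $T^*$ be the first node that is at least $2BS$, and delete all later nodes. The function $yp(y)$ decreases for $y\ge2Bs$. So the deleted terms sum to at most $\int_{T^*}^\infty p$. This is at most $2^{-t}$, because $T^*-\mu\ge Bs\ge ts$.

\emph{Step 3: small nodes.} Delete the nodes below $\delta^3/64$. Their sum is at most $\delta^2/32$, since $1-e^{-\delta}\ge\delta/2$. We will move $t$ other nodes so as to restore the sum $\sum_{T\le1}Q(T)$ for every polynomial $Q$ of degree at most $t$ with $Q(0)=0$.

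Let $\cG$ be the set of nodes in $[\delta,1)$. Every point of $[0,1]$ is within $2\delta$ of $\cG$. For a polynomial $\ell$ of degree less than $t$, the Markov brothers' inequality gives $\|\ell'\|_\infty\le2t^2\|\ell\|_\infty$ on $[0,1]$. Since $4\delta t^2\le1/2$, it follows that $\|\ell\|_\infty\le2\max_\cG|\ell|$. In particular $|\cG|\ge t$.

Choose $T_1,\dots,T_t\in\cG$ to maximize the absolute value of their Vandermonde determinant, and let $\ell_1,\dots,\ell_t$ be their Lagrange basis polynomials. Each $\ell_i(y)$ is a ratio of Vandermonde determinants, so $|\ell_i|\le1$ on $\cG$. Thus $|\ell_i|\le2$ and $|\ell_i'|\le4t^2$ on $[0,1]$.

Put $L_i(y)=\int_0^y\ell_i$ and $\rho=\delta^2/8$. Let $b_i$ be the sum of $L_i$ over the deleted small nodes, so that $|b_i|\le\rho/2$. For $h\in[-\rho,\rho]^t$, moving $T_j$ to $T_j+h_j$ changes its logarithm by at most $\delta/4$ and keeps it in $(\delta/2,1)$. Define
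\[
\Phi_i(h)=b_i-\sum_{j=1}^t\int_{T_j}^{T_j+h_j}\big(\ell_i(y)-\ell_i(T_j)\big)\,dy.
\]
Then $|\Phi_i(h)|\le\rho/2+2t^3\rho^2\le\rho$. By Brouwer's theorem $\Phi$ has a fixed point $h$. Since $\sum_jh_j\ell_i(T_j)=h_i$, the fixed point satisfies
\[
\sum_{j=1}^t\big(L_i(T_j+h_j)-L_i(T_j)\big)=b_i\qquad\text{for all }i.
\]
The $L_i$ span the polynomials $Q$ described above, so this move restores their sums. Let $\cT$ be the resulting set. It does not depend on $\mu$ or $s$, and it has the stated cardinality and separation.

It remains to bound the error of this step. On the complex disc $|y|\le s$ we have $|p(y)|\le1/s$. By Cauchy's estimates, the Taylor polynomial $\tilde p$ of degree $t-1$ at $0$ satisfies $|p-\tilde p|\le4^{-t}$ on $[0,1]$. The old and new nodes in $(0,1]$ give the same sum for $Q(y)=y\tilde p(y)$. They also give the same value of $\delta\sum T$, which is at most $2$. So the step changes the rule by at most $4\cdot4^{-t}\le2^{-t}$.
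\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
Let $\lambda=e^{\delta/4}$ and $\eta=(\lambda-1)/2\ge\delta/8$. Let $\Lambda$ be the tent function supported on $[1,\lambda]$ with peak $\Lambda(1+\eta)=1$. For $a\ne0$,
\begin{equation}\label{eq:tent}
|a|\,\Lambda(\zeta/a)=\frac{\relu(\zeta-a)-2\relu(\zeta-(1+\eta)a)+\relu(\zeta-(1+2\eta)a)}{\eta}.
\end{equation}
This holds for both signs of $a$, because $\relu(v)=(v+|v|)/2$ and the linear parts cancel. The right side vanishes at $a=0$. Define
\[
W(y)=\sum_{T\in\cT}\Big[\Lambda\Big(\frac yT\Big)-\Lambda\Big(\frac y{\lambda T}\Big)\Big],\qquad
F(a,z)=|a|\,\big(W(z/a)+W(-z/a)\big)=|a|\,W(|z/a|),
\]
with $F(0,z)=0$. By \eqref{eq:tent}, $F$ is a network with $12|\cT|$ units and weights $O(\delta^{-3})=O(B^6)$. The supports of the tents have disjoint interiors, since $\lambda^2=e^{\delta/2}$. Hence $|F(a,z)|\le|a|$.

For Borel sets $E$ not containing $0$, put
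\[
\nu(E)=\int_1^\lambda\big[\mathbf 1_E(\Lambda(v))+\mathbf 1_E(-\Lambda(v))\big]\frac{dv}{\delta v}.
\]
This has total mass $1/2$, and we place the other half at $0$. The law $\nu$ is symmetric. Since $\Lambda\ge1/2$ on an interval of length $\eta$, we have $\nu(|y|\ge1/2)\ge2\eta/(\delta\lambda)\ge1/5$. This proves (a).

For (b), let $\chi$ be the density of $|z/a|$. For $1\le v\le2$, the function $y\mapsto v\chi(vy)$ on $(0,\infty)$ has integral $1$. It equals $p_{\mu',s'}+p_{-\mu',s'}$, where $\mu'=\mu/(v|a|)$ and $s'=s/(v|a|)\in[4,S]$. Lemma~\ref{lem:quadrature} therefore gives
\begin{equation}\label{eq:level}
\Big|\,\delta\sum_{T\in\cT}Tv\,\chi(Tv)-1\Big|\le6\cdot2^{-t}.
\end{equation}
If $0\notin E$, a change of variables on each tent gives
\[
\Pr[W(|z/a|)\in E]=\int_1^\lambda\sum_{T\in\cT}\Big[\mathbf 1_E(\Lambda(v))\,T\chi(Tv)+\mathbf 1_E(-\Lambda(v))\,\lambda T\chi(\lambda Tv)\Big]dv.
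\]
By \eqref{eq:level} at $v$ and at $\lambda v$, this is within $6\cdot2^{-t}\nu(E)$ of $\nu(E)$. Sets containing $0$ are handled by taking complements.
\end{proof}

\subsection{Sigmoid Activation}

From $\sigma''=\sigma'(1-2\sigma)$ and $\sigma'''=\sigma'(1-6\sigma')$ we get $|\sigma''|,|\sigma'''|\le\sigma'$. For $|\theta|\le1$,
\[
|\sigma'(y+i\theta)|=\frac1{4(\cosh^2(y/2)-\sin^2(\theta/2))}\le2\sigma'(y).
\]
Applying Cauchy's formula on unit circles and integrating over $y$ gives
\begin{equation}\label{eq:cauchy}
\|\sigma^{(k+1)}\|_{L_1(\R)}\le2\,k!\qquad(k\ge0).
\end{equation}

Define the ideal wave
\[
P(a,z)=\sum_{j\in\Z}(-1)^jd_j,\qquad d_j=\sigma(z-ja)-\sigma(z-(j+1)a).
\]
Up to sign, the $d_j$ are integrals of $\sigma'$ over disjoint intervals, and their derivatives in $z$ are the corresponding integrals of $\sigma''$ and $\sigma'''$. Hence $\sum_j|d_j|\le1$, $|P|\le1$ and $|\partial_z^2P|\le1$. Reindexing gives
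\[
P(a,z+a)=-P(a,z),\qquad P(-a,z)=P(a,z),\qquad P(0,z)=0.
\]
We first approximate $P$ by a finite network, uniformly over \emph{all} $a$.

\begin{lemma}\label{lem:euler}
For every integer $K\ge1$ and every $Z\ge1$ there is a sigmoid network $G$ of size $O(K(Z+K))$ such that $|G|\le1$ and
\[
|P-G|,\ |\partial_z(P-G)|\ \le\ 8\cdot2^{-K}\qquad\text{for all }a\in\R\text{ and }|z|\le Z.
\]
\end{lemma}
\begin{proof}
Let $J=\lceil K(Z+K)\rceil+1$ and $X\sim\mathrm{Bin}(K,1/2)$, and set
\[
G(a,z)=\sum_j(-1)^j\,\Pr[\,|j|<J+X\,]\,d_j.
\]
This is a network of size $O(J+K)$, and $|G|\le1$.

Suppose $|a|\ge1/K$. Only terms with $|j|\ge J$ occur in $P-G$, and their intervals lie in $\{|y|\ge K\}$. Both errors are thus at most $\int_{|y|\ge K}\sigma'\le2e^{-K}$.

Suppose $|a|<1/K$. Shifting the index in $P-G=\Ex_X\sum_{|j|\ge J+X}(-1)^jd_j$ gives
\[
P-G=\sum_{j\ge J}(-1)^j\,\Ex[(-1)^Xd_{j+X}]+\sum_{j\le-J}(-1)^j\,\Ex[(-1)^Xd_{j-X}].
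\]
Here $\Ex[(-1)^Xd_{j\pm X}]=H_\pm(z-ja)-H_\pm(z-(j+1)a)$, where
\[
H_\pm(y)=2^{-K}\sum_{k=0}^K(-1)^k\binom Kk\sigma(y\mp ka).
\]
So the two errors are at most $\|H_+^{(l)}\|_{L_1}+\|H_-^{(l)}\|_{L_1}$, for $l=1$ and $l=2$ respectively. The sum defining $H_\pm$ is a $K$-th finite difference with step $|a|$. By \eqref{eq:cauchy} and $(K+1)!\le2K^K$,
\[
\|H_\pm^{(l)}\|_{L_1}\le2^{-K}|a|^K\,\|\sigma^{(K+l)}\|_{L_1}\le4\cdot2^{-K}.\qedhere
\]
\end{proof}

The next two lemmas turn this approximation into a bound in total variation.

\begin{lemma}\label{lem:slope}
If $|a|\ge4$, then $|\partial_zP(a,z)|\ge e^{-|a|}\dist\big(z,\ a(\Z+\frac12)\big)$.
\end{lemma}
\begin{proof}
Assume $a>0$. The function $\partial_zP=2\sum_j(-1)^j\sigma'(z-ja)$ is even in $z$ and changes sign under a shift by $a$. So we may take $z=a/2-y$ with $0\le y\le a/2$. Put $v_l=(l+\frac12)a$, and pair $j=-l$ with $j=l+1$. Using $\sigma'(v)=1/(2+2\cosh v)$, we get
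\[
\partial_zP=2\sum_{l\ge0}(-1)^l\big[\sigma'(v_l-y)-\sigma'(v_l+y)\big]=2\sinh y\sum_{l\ge0}\frac{(-1)^l\sinh v_l}{(\cosh v_l+\cosh y)^2}.
\]
The first term of the last sum is at least $\sinh v_0/(4\cosh^2v_0)\ge0.4e^{-a/2}$. The others have total magnitude at most $\sum_{l\ge1}2e^{-v_l}\le0.04e^{-a/2}$. Hence $\partial_zP\ge0.7e^{-a/2}y\ge e^{-a}y$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $z\sim\cN(\mu,s^2)$ with $s\ge1$. Let $Q\in C^2(\R)$ satisfy $|Q''|\le1$, and let $E$ be $\epsilon$-Lipschitz with $|E|\le\epsilon$. For every $0<\kappa\le1$, the total variation distance between $Q(z)$ and $Q(z)+E(z)$ is at most
\[
\Ex\Big[\frac{\kappa^2}{Q'(z)^2+\kappa^2}\Big]+\frac\epsilon{\kappa^2}.
\]
\end{lemma}
\begin{proof}
Let $\psi:\R\to[-1,1]$ be continuous and put $N=\psi(Q)-\psi(Q+E)$. It suffices to bound $|\Ex N|$ by twice the stated quantity. Let $U=Q'/(Q'^2+\kappa^2)$, so that $|U|\le1/(2\kappa)$ and $|U'|\le1/\kappa^2$. Let $\Psi$ be an antiderivative of $\psi$, and put $\Gamma=\Psi(Q)-\Psi(Q+E)$. Then $|\Gamma|\le\epsilon$, and almost everywhere
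\[
N=N\,\frac{\kappa^2}{Q'^2+\kappa^2}+\Gamma'U+\psi(Q+E)\,E'U.
\]
The first term is bounded using $|N|\le2$, and the last is at most $\epsilon/(2\kappa)$ in magnitude. For the middle term, Gaussian integration by parts gives
\[
|\Ex[\Gamma'U]|=\Big|\Ex\Big[\Gamma\Big(\frac{z-\mu}{s^2}\,U-U'\Big)\Big]\Big|\le\frac\epsilon{2\kappa}+\frac\epsilon{\kappa^2}.
\]
The last two terms together contribute at most $2\epsilon/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sigmoid}]
Take $G$ from Lemma~\ref{lem:euler} with $K=\lceil3A+5t+\log_2(16n)\rceil$. Let $\nu_{\mathbf a}$ be the law of $\sum_ic_iP(a_i,2a_i\Theta_i)$, where the $\Theta_i$ are independent and uniform on $[0,1]$. Each summand is symmetric, because $P(a,z+a)=-P(a,z)$.

(a) Let $a\ge8$ and $z\in[a/4,3a/4]$. Then $d_0\ge\sigma(2)-\sigma(-2)>3/4$, so $P(a,z)\ge d_0-(1-d_0)>1/2$. Therefore, if $|a_0|\ge8$, the summand with $i=0$ has magnitude at least $1/4$ with probability at least $1/2$. The rest of the sum is independent of it and symmetric, so with conditional probability at least $1/2$ it does not have the opposite sign.

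(b) Put $Y=\sum_ic_iG(a_i,z_i)$ and $Y^*=\sum_ic_iP(a_i,z_i)$. If $a_i\ne0$, the Fourier series of the wrapped Gaussian shows that the distance of $z_i\bmod2|a_i|$ from uniform is at most
\begin{equation}\label{eq:wrap}
\sum_{l\ge1}e^{-\pi^2l^2s^2/(2a_i^2)}\le\sum_{l\ge1}e^{-\pi^2l^2t^2/2}\le2^{-t}.
\end{equation}
Terms with $a_i=0$ vanish. So $Y^*$ is $(n+1)2^{-t}$-close to $\nu_{\mathbf a}$.

To compare $Y$ with $Y^*$, choose $k$ with $|a_k|\ge4$. By \eqref{eq:tails}, each $z_i$ lies in $[-Z,Z]$ except with probability $2^{-t}$. At a cost of $n2^{-t}$, condition on values of $z_i$ in this interval for all $i\ne k$. With $Q=P(a_k,\cdot)$, we can then write
\[
Y^*=b+c_kQ(z_k),\qquad Y=b+c_k\big(Q(z_k)+E(z_k)\big)
\]
for a constant $b$. By Lemma~\ref{lem:euler}, $|E|$ and $|E'|$ are at most $\epsilon=16n2^{-K}$ on $[-Z,Z]$. Outside this interval, replace $E$ by its value at the nearer endpoint. This changes $Y$ with probability at most $2^{-t}$.

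Apply Lemma~\ref{lem:smooth} with $\kappa=e^{-A}4^{-t}$. The choice of $K$ gives $\epsilon/\kappa^2\le2^{-t}$. By \eqref{eq:wrap}, $z_k$ is within $2^{-t}$ of $a_k(\Z+\frac12)$ with probability at most $2\cdot2^{-t}$. Otherwise Lemma~\ref{lem:slope} gives $|Q'(z_k)|\ge e^{-A}2^{-t}=2^t\kappa$. The expectation in Lemma~\ref{lem:smooth} is therefore at most $3\cdot2^{-t}$. Adding the errors shows that $Y$ is $O(n2^{-t})$-close to $\nu_{\mathbf a}$.
\end{proof}

\section{A matching SQ upper bound}\label{sec:upper}

A standard covering argument shows that the exponent in Theorem~\ref{thm:main}(b) is optimal up to a constant factor when $m\ge n^{1/c}$. We count queries and make no claim about running time.

\begin{theorem}\label{thm:upper}
Let $D$ be isotropic, $\phi\in\{\relu,\sigma\}$ and $0<\epsilon\le1$. Then $\cC_\phi(n,m)$ can be learned to squared loss $\epsilon^2$ with $(12m^3/\epsilon)^n$ inner-product queries of tolerance $\tau=\epsilon^2/(8m^3)$.
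\end{theorem}
\begin{proof}
Write $\phi_w(x)=\phi(w\cdot x)$. By isotropy, $\|\phi_w-\phi_v\|_D\le\|w-v\|$, and $\|\phi_w\|_D\le m$ when $\|w\|\le m$. Let $\alpha=\epsilon/(4m^2)$, and take an $\alpha$-net of the ball of radius $m$ with at most $(3m/\alpha)^n$ points. Query $\phi_v/m$ for each $v$ in the net. Output any $g\in\cC_\phi(n,m)$ for which all the answers are valid; the target $f$ is one such network.

Every $w$ in the ball then satisfies $|\inn{\phi_w,f-g}_D|\le2m\tau+\alpha\|f-g\|_D$. The function $f-g$ is a combination of such $\phi_w$ with total absolute coefficient at most $2m^2$. Hence
\[
\|f-g\|_D^2\le\frac{\epsilon^2}2+\frac\epsilon2\,\|f-g\|_D,
\]
which forces $\|f-g\|_D\le\epsilon$.
\end{proof}

\end{document}
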